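# A Constant-Factor Sigmoidal Scheme for Chance Constraints That Are Convex in the Decision and Polynomial in Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider joint chance constraints whose $r$ rows are convex in the decision and are normalized polynomials of degree $d$ in a log-concave random vector. We give a sample-based scheme that meets any cost attainable at risk level $\alpha/C_0^d$, and whose solution violates the constraints by more than a tolerance $\varepsilon$ with probability at most $\alpha$. The constant $C_0$ is universal, so the loss in risk does not depend on $\alpha$, on $r$, or on the dimensions. The scheme solves convex programs whose size is polynomial in the dimensions for fixed $d$. Their number depends only on $d,r,\alpha,\varepsilon$, but it is very large. The tolerance can be removed under a uniform bound on the probability of small violations, and it is not needed for the sigmoidal (SigVaR) approximation of Cao and Zavala. No convex conservative approximation achieves a constant loss, already in degree six, and a loss exponential in $d$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The main tool is a partition of unity, built from sigmoids, that makes given polynomials nearly constant on pieces that behave like log-concave distributions.

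## 1 Problem Definition and Setting

This paper concerns the chance-constrained program (CC-P)
$$
\min_{x\in\mathcal X}\ \varphi(x)\quad\text{s.t.}\quad \mathbb P\big(f(x,\Xi)>0\big)\le\alpha,\qquad f:=\max_{1\le i\le r}f_i. \tag{1}
$$
The decision $x$ lies in $\mathcal X\subset\mathbb R^n$, and the data $\Xi$ form a random vector in $\mathbb R^m$. The probability in (1) is the *risk* of $x$. We write $\mathcal X(\alpha)$ for the feasible set and $\varphi^*(\alpha)$ for the optimal value. A method *loses a factor $K$* if it finds a point of $\mathcal X(\alpha)$ that meets any prescribed cost $v\ge\varphi^*(\alpha/K)$.

CC-P is generally nonconvex even when $\mathcal X$, $\varphi$ and $f(\cdot,\xi)$ are convex. The classical exceptions have log-concave data and either a jointly convex $f$ [22] or one linear row with symmetric coefficients [18]. In other cases one usually solves a convex conservative approximation, such as the one based on the conditional value-at-risk (CVaR) [21]. Splitting the risk evenly among the rows can lose a factor $r$. The scenario approach [5] enforces on the order of $n/\alpha$ sampled constraints, so a given decision is likely to survive only if its risk is $O(\alpha/n)$.

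Nonconvex approximations were introduced to remove this conservatism [13, 15]. Cao and Zavala [6] proposed the SigVaR approximation, proved that it converges to CC-P, and used it to improve on CVaR in engineering models that are nonlinear in the data. Their convergence theory concerns global solutions. They regard these as out of reach in high dimension and compute local solutions instead. Later methods also improve on CVaR or compute stationary points [8, 16, 19], and optimizing the scaled approximation of [8] is NP-hard. This leaves open how much conservatism can be removed, with a global guarantee, when both dimensions are large and the dependence on the data is nonlinear.

We answer this question for rows that are convex in $x$ and are polynomials of degree $d$ in a log-concave vector, normalized in a Sobolev norm. For fixed $d,r,\alpha$ and a fixed violation tolerance $\varepsilon$, a factor $C_0^d$ is attainable with effort polynomial in $n$ and $m$ (Theorem 2). Here $C_0$ is universal, and the distribution is accessed only through samples. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this factor is optimal up to the base of the exponential (Theorem 3). No convex conservative approximation attains it (Proposition 1).

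For the same class, SigVaR can be solved globally up to a factor $2C_0^d$ at any fixed steepness. The scheme also handles some non-polynomial functions of Gaussian data, with a factor $\alpha^{-o(1)}$. We know of no earlier guarantee for general polynomial dependence whose factor is independent of both $\alpha$ and the dimensions. The dependence of the effort on $r,\alpha,\varepsilon$ is severe, so this is a complexity result and not a practical method.

The idea is as follows. A polynomial with positive mean under a log-concave law is positive with probability at least $2^{-O(d)}$. Suppose we could split the distribution into boundedly many log-concave pieces, on each of which a risky trial constraint is nearly constant. The mean over one piece would then separate the trial constraint from that of a much safer decision, and we could branch over the pieces. Level sets of polynomials are not convex, so we split along simpler polynomials that are almost affine.

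The closest work is on Gaussian polynomials. Decompositions into regular polynomials are due to Kane [17] and De and Servedio [9]; see also [14]. Diakonikolas et al. [10] use such decompositions to partition Gaussian space and run a perceptron on the pieces. They learn polynomial threshold functions with error $\mathrm{opt}^{1-c}$, for any $c>0$, in fully polynomial time. Their output is a decision list, so it does not give a point of $\mathcal X$. We borrow this outline and the tensor splitting of [9]. The new ingredient is that sigmoid weights preserve log-concavity, which yields a constant factor and covers non-Gaussian data.

Section 2 collects assumptions and known inequalities. Section 3 constructs the partitions, and Section 4 gives the scheme and its guarantees. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Review of Approximations and Inequalities

The following assumptions hold throughout.

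**Assumption 1.** The vector $\Xi$ has a log-concave density, and $\operatorname{Cov}(\Xi)\preceq I$.

**Assumption 2.** The set $\mathcal X$ is compact and convex, and $\varphi$ is continuous and convex. Each $f_i$ is measurable in $\xi$. It is convex and $L(\xi)$-Lipschitz in $x$, with $\mathbb EL(\Xi)<\infty$.

Put $\Gamma:=\log(2+\operatorname{diam}(\mathcal X)\,\mathbb EL(\Xi))$. We call $\Xi$ *strongly log-concave* if its density is $e^{-V}$ with $V-|\xi|^2/2$ convex. An example is a standard Gaussian vector, possibly conditioned on a convex set.

We write $[z]_+=\max\{z,0\}$ and $\|g\|_s=(\mathbb E|g|^s)^{1/s}$, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor. The constants $C_0,C_1,C_P$ are universal. The letter $C$ denotes a constant that depends only on $d$ and may change between occurrences.

### 2.1 CVaR and SigVaR Approximations

Both approximations impose $\mathbb E\,\psi(f(x,\Xi))\le\alpha$ for a majorant $\psi$ of the indicator of $(0,\infty)$. CVaR uses $[1+z/t]_+$ and optimizes over $t>0$. SigVaR [6] uses
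$$
\psi^{\mu,\tau}(z)=\Big[\frac{2(1+\mu)}{\mu+e^{-\tau z}}-1\Big]_+,\qquad \mu,\tau>0 .
$$
We call the resulting problem SigVaR-P and denote its global optimal value by $\varphi^{\mu,\tau}(\alpha)$.

### 2.2 Known Inequalities

We use three results from the literature.

*Poincaré inequality.* Under Assumption 1, every smooth $g$ satisfies
$$
\operatorname{Var}g(\Xi)\le C_P\,\mathbb E|\nabla g(\Xi)|^2 . \tag{2}
$$
This is the Kannan–Lovász–Simonovits conjecture, proved in 2026; see [2, 3] and the work of Song and Zhang discussed in [3]. It is classical for strongly log-concave vectors and for independent coordinates. The value of $C_P$ will affect the effort of our scheme but not the factor it loses.

*Moments of polynomials* [7, Theorem 7]. Under any log-concave law, every polynomial map $g$ of degree at most $d$ into a Euclidean space satisfies
$$
\|g\|_s\le (C_1s)^d\,\|g\|_1,\qquad s\ge1. \tag{3}
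$$
If $g$ is scalar and $\mathbb Eg>0$, then $\|g\|_1\le2\mathbb E[g]_+\le2\|g\|_2\,\mathbb P(g>0)^{1/2}$. Hence, under any log-concave law,
$$
\mathbb Eg>0\quad\Longrightarrow\quad \mathbb P(g>0)\ge\gamma:=\tfrac14(2C_1)^{-2d}. \tag{4}
$$
We set $C_0:=128C_1^2$, so that $C_0^{-d}\le\gamma/8$ for $d\ge1$.

*Smooth extension* (Wells [25]). Let $g$ be differentiable, and suppose that for all $\xi,\xi'$ in a set $G$,
$$
|g(\xi')-g(\xi)-\langle\nabla g(\xi),\xi'-\xi\rangle|\le\lambda|\xi'-\xi|^2,\qquad |\nabla g(\xi')-\nabla g(\xi)|\le\lambda|\xi'-\xi|. \tag{5}
$$
Then some function on $\mathbb R^m$ with a $7\lambda$-Lipschitz gradient agrees with $g$ on $G$. Indeed, Wells's criterion for an extension with $M$-Lipschitz gradient is
$$
g(\xi')\le g(\xi)+\tfrac12\langle\nabla g(\xi)+\nabla g(\xi'),\xi'-\xi\rangle+\tfrac M4|\xi'-\xi|^2-\tfrac1{4M}|\nabla g(\xi')-\nabla g(\xi)|^2
$$
on $G$, and (5) implies it for $M=7\lambda$.

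### 2.3 Norms on Polynomials

Let $\mathcal P_d$ be the space of polynomials on $\mathbb R^m$ of degree at most $d$. Its dimension is $D=\binom{m+d}{d}$. Define the Sobolev norm
$$
\|p\|_S^2:=\sum_{k=0}^d\mathbb E|\nabla^kp(\Xi)|^2 .
$$
For standard Gaussian data, the Hermite expansion gives $\|p\|_2\le\|p\|_S\le C\|p\|_2$.

Let $\widehat{\mathbb E}$ be the mean over $N$ independent samples of $\Xi$. For a fixed function $w$ with $|w|\le1$, expansion in an orthonormal basis of $\mathcal P_d$ gives
$$
\mathbb E\sup_{g\in\mathcal P_d,\ \|g\|_2\le1}\big|\widehat{\mathbb E}[wg]-\mathbb E[wg]\big|^2\le D/N. \tag{6}
$$
In particular, with probability at least $1-4D/N$,
$$
|\widehat{\mathbb E}g-\mathbb Eg|\le\tfrac12\|g\|_2\qquad\text{for all }g\in\mathcal P_d. \tag{7}
$$
Until the end of Section 3 we fix a *pilot sample* satisfying (7).

The map $p\mapsto(\widehat{\mathbb E}\nabla^kp)_{k\le d}$ is triangular with respect to degree, so it is a bijection onto the tuples of symmetric tensors. It defines a computable Euclidean norm,
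$$
\|p\|^2:=\sum_{k=0}^d|\widehat{\mathbb E}\nabla^kp|^2 .
$$
For a symmetric tensor $T$ of order $\ell$, let $P_T\in\mathcal P_\ell$ be the Appell polynomial, defined by $\nabla^\ell P_T=T$ and $\widehat{\mathbb E}\nabla^kP_T=0$ for $k<\ell$. Then $\|P_T\|=|T|$.

**Lemma 1.** *Let $g,p,q\in\mathcal P_d$.*

*(a) If $\widehat{\mathbb E}g=0$, then $\mathbb Eg^2\le2C_P\,\mathbb E|\nabla g|^2$.*

*(b) We have $\|p\|\le2\|p\|_S$ and $\|p\|_S\le C\|p\|$.*

*(c) If $\deg p+\deg q\le d$, then $\|pq\|\le C\|p\|\|q\|$.*

*Proof.* In (a), (7) gives $\mathbb Eg^2\le\frac43\operatorname{Var}g$, and (2) applies. The first bound in (b) follows from $|\widehat{\mathbb E}g|\le\frac32\|g\|_2$, applied to each entry $g$ of $\nabla^kp$. By (a),
$$
\mathbb E|\nabla^kp|^2\le2|\widehat{\mathbb E}\nabla^kp|^2+4C_P\,\mathbb E|\nabla^{k+1}p|^2,
$$
and downward induction on $k$ gives the second bound. Part (c) follows from (b), the Leibniz rule, Cauchy–Schwarz, and (3) with $s=4$. $\Box$

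## 3 Sigmoidal Partitions

Let $\sigma(z)=1/(1+e^{-z})$. A *probe* is a finite list of pairs $(\Phi_l,A_l)$, with $\Phi_l\in\mathcal P_d$ and $A_l$ a positive integer. Let the variables $U_l$ have distribution function $\sigma$ and be independent of each other and of $\Xi$. The *outcome* of the probe is the vector $Z$ whose $l$th entry is $\lceil\Phi_l(\Xi)+U_l\rceil$, clipped to $[-A_l,A_l]$.

Index the possible outcomes by $j=1,\dots,J$, and call $\log J$ the *size* of the probe. The weights
$$
w_j(\xi):=\mathbb P(Z=j\mid\Xi=\xi)=\prod_l\big[\sigma(b_{jl}-\Phi_l(\xi))-\sigma(a_{jl}-\Phi_l(\xi))\big]
$$
are positive and sum to one. Here $(a_{jl},b_{jl}]$ is a unit interval or a half-line. We write $\pi_j=\mathbb Ew_j$ and $\mathbb E_jg=\mathbb E[w_jg]/\pi_j$.

The identity
$$
\sigma(b-z)-\sigma(a-z)=(1-e^{a-b})\,\sigma(b-z)\,\sigma(z-a)
$$
gives the property of the sigmoid that we need: *the negative logarithm of each factor of $w_j$ is a convex, $1$-Lipschitz function of $\Phi_l$.*

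We measure how well a probe determines a polynomial by
$$
\operatorname{err}(q):=\inf_h\mathbb E|q(\Xi)-h(Z)| .
$$
This is a seminorm, it is at most $C\|q\|$, and it does not increase when pairs are added to the probe.

**Lemma 2.** *Let $\|p\|,\|q\|\le1$.*

*(a) We have $\|q-\mathbb E[q\mid Z]\|_2\le C\operatorname{err}(q)^{1/3}$.*

*(b) We have $\operatorname{err}(pq)\le C\big(\operatorname{err}(p)^{1/3}+\operatorname{err}(q)^{1/3}\big)$.*

*(c) If the probe contains $(\Lambda q,\Lambda^2)$ for a positive integer $\Lambda$, then $\operatorname{err}(q)\le C/\Lambda$.*

*Proof.* Put $\bar q=\mathbb E[q\mid Z]$. Then $\|q-\bar q\|_1\le2\operatorname{err}(q)$, and $\|q-\bar q\|_4\le C$ by (3). Interpolation gives (a). For (b), apply Cauchy–Schwarz and (a) to $pq-\bar p\bar q=(p-\bar p)q+\bar p(q-\bar q)$. For (c), the corresponding entry of $Z$ differs from $\Lambda q$ by at most
$$
|U|+1+[\Lambda|q|-\Lambda^2]_+\le|U|+1+q^2 .
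$$
Divide by $\Lambda$ and take expectations. $\Box$

We say that $\Phi$ has *defect at most $\lambda$* if some function $\widetilde\Phi$ with a $\lambda$-Lipschitz gradient on $\mathbb R^m$ satisfies $\mathbb P(\widetilde\Phi(\Xi)\ne\Phi(\Xi))\le\lambda$. A probe has defect at most $\lambda$ if its polynomials have defect bounds that sum to at most $\lambda$. Affine functions have defect zero.

A *flattening* of a tensor of order $k$ is the $m^a\times m^{k-a}$ matrix obtained by grouping its indices, where $1\le a<k$. The next lemma produces nonlinear polynomials of small defect.

**Lemma 3.** *Let $T$ be symmetric of order $\ell\in\{1,\dots,d\}$, with $|T|\le1$. Suppose all its flattenings have operator norm at most $\eta\in(0,1]$. Then, for $\Lambda\ge1$, the polynomial $\Lambda P_T$ has defect at most $C\Lambda\eta^{1/(4d)}$.*

*Proof.* We may assume $\ell\ge2$. Write $P=P_T$. For $2\le k\le\ell$, let $\chi_k^4$ be the maximum of $\mathbb E|BB^\top|^2$ over the flattenings $B$ of $\nabla^kP(\Xi)$. By hypothesis, $\chi_\ell^4\le\eta^2$.

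Fix $2\le k<\ell$ and a flattening $B$ of $\nabla^kP$. Let $B'$ consist of the matrices $\partial_1B,\dots,\partial_mB$ placed side by side, and let $B''$ consist of the same matrices stacked vertically. Both are flattenings of $\nabla^{k+1}P$. Applying Lemma 1(a) to the entries of $B^\top u$, for arbitrary $u$, gives
$$
0\preceq\mathbb E[BB^\top]\preceq2C_P\,\mathbb E[B'B'^\top].
$$
Hence $|\mathbb E[BB^\top]|^2\le4C_P^2\chi_{k+1}^4$. Moreover,
$$
\sum_i|\partial_i(BB^\top)|^2\le4|B''B^\top|^2\le4\,|B''B''^\top|\,|BB^\top|.
$$
Applying (2) to the entries of $BB^\top$, we obtain
$$
\chi_k^4\le4C_P^2\chi_{k+1}^4+4C_P\,\chi_{k+1}^2\chi_k^2 .
$$
It follows that $\chi_k\le C\chi_{k+1}$, and so $\chi_k\le C\sqrt\eta$ for all $2\le k\le\ell$.

Set $K=\eta^{-1/(4d)}$. Let $G$ be the set where $|P|\le K$, $|\nabla P|\le K$, and all flattenings of $\nabla^2P,\dots,\nabla^\ell P$ have operator norm at most $K\sqrt\eta$. By Markov's inequality, $\mathbb P(G^c)\le C/K^2$.

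Take $\xi,\xi'\in G$ at distance $t$.

- If $t\le K^2$, the finite Taylor expansion at $\xi$ gives (5) with constant $CK^{2\ell-3}\sqrt\eta\le C/K$.
- If $t>K^2$, the left sides of (5) are at most $2K+Kt\le3t^2/K$ and $2K\le2t/K$.

Wells's theorem therefore extends $P|_G$ with a $(C/K)$-Lipschitz gradient. Multiplying by $\Lambda$ completes the proof. $\Box$

We now show that arbitrary polynomials can be determined by a probe whose defect is as small as we wish compared with its size. The stopping rule in the proof is the usual one for strong regularity lemmas [24].

**Lemma 4.** *Let $0\le\ell\le d$, $r\ge1$ and $\omega\in(0,1)$, and let $F:[0,\infty)\to[1,\infty)$ be nondecreasing. There is a number $k_\ell(r,\omega,F)$, independent of $m$ and of the law of $\Xi$, with the following property. Given $q_1,\dots,q_r\in\mathcal P_\ell$ with $\|q_i\|\le1$, one can compute $k\le k_\ell(r,\omega,F)$ and a probe of size at most $k$ and defect at most $1/F(k)$ such that $\operatorname{err}(q_i)\le\omega$ for all $i$. If $F$ is constant, then $k_\ell(r,\omega,F)\le(2rF/\omega)^C$.*

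*Proof.* We use induction on $\ell$. For $\ell=0$ the empty probe suffices, so let $\ell\ge1$.

*Parameters.* Let $C'$ be a large constant depending only on $d$, and put
$$
\Lambda=\lceil C'/\omega\rceil,\qquad b=r\log(2\Lambda^2+1),\qquad F'(k)=2F(k+b).
$$
For integers $s\ge0$, define
$$
\omega_s=\Big(\frac{\omega}{C'(s+1)}\Big)^3,\qquad k(s)=k_{\ell-1}(2s+r,\omega_s,F')+b .
$$
Let $\eta_s\in(0,1]$ be the largest value of $\eta$ for which the bound in Lemma 3 is at most $1/(2rF(k(s)))$.

*Splitting.* Start with the tensors $T_i=\nabla^\ell q_i$, which have norm at most one. A *step* takes a flattening of some $T_i$, with top singular value $\kappa$ and unit singular vectors $u,u'$, and replaces $T_i$ by $T_i-\kappa\operatorname{Sym}(u\otimes u')$. The tensors $u,u'$ are symmetric and have order less than $\ell$. Since $\langle T_i,\operatorname{Sym}(u\otimes u')\rangle=\kappa$ and $|\operatorname{Sym}(u\otimes u')|\le1$, the step decreases $|T_i|^2$ by at least $\kappa^2$. In particular, $\kappa\le1$.

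A *stage* that begins after $s$ steps performs steps with $\kappa>\eta_s$ for as long as possible. It has at most $r/\eta_s^2$ steps. We stop after the first stage in which $\sum_i|T_i|^2$ decreases by at most $(\omega/C')^2$, so there are at most $r(C'/\omega)^2+1$ stages.

From now on, $s$ is the number of steps before the last stage. It is bounded in terms of $d,r,\omega,F$ alone. Let $S_i$ be the sum of the tensors subtracted from $T_i$ during the last stage, and let $R_i$ be the final value of $T_i$. Let $\Delta_i$ be the decrease of $|T_i|^2$ in that stage. All flattenings of $R_i$ have norm at most $\eta_s$, so
$$
|\langle S_i,R_i\rangle|\le\eta_s\sum\kappa\le\sum\kappa^2\le\Delta_i,
$$
where the sums run over the steps that form $S_i$. Therefore
$$
|S_i|^2=\Delta_i-2\langle S_i,R_i\rangle\le3(\omega/C')^2 .
$$

*Recursion.* If $u$ has order $a$, then $\nabla^\ell(P_uP_{u'})=\binom\ell a\operatorname{Sym}(u\otimes u')$. Hence
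$$
q_i=\sum\kappa\binom\ell a^{-1}P_uP_{u'}+P_{S_i}+P_{R_i}+q_i', \tag{8}
$$
where the sum runs over those of the first $s$ steps that acted on $T_i$, and $q_i'\in\mathcal P_{\ell-1}$. Lemma 1(c) gives $\|q_i'\|\le C(s+1)$.

Apply the induction hypothesis, with $\omega_s$ and $F'$, to the $2s$ factors $P_u,P_{u'}$ and the $r$ polynomials $q_i'/(C(s+1))$. This gives a number $k'$ and a probe. Add the pairs $(\Lambda P_{R_i},\Lambda^2)$ to the probe, and set $k=k'+b\le k(s)$. By Lemma 3, the defect is at most
$$
\frac1{F'(k')}+\frac1{2F(k(s))}\le\frac1{F(k)} .
$$
By (8) and Lemma 2,
$$
\operatorname{err}(q_i)\le Cs\,\omega_s^{1/3}+C\omega/C'+C/\Lambda+C(s+1)\omega_s\le C\omega/C' .
$$
The last constant $C$ does not depend on $C'$, so a large $C'$ makes this at most $\omega$. We define $k_\ell$ as the maximum of $k(s)$ over the possible values of $s$.

If $F$ is constant, then $\eta_s$ does not depend on $s$ and is at least $(2rF/\omega)^{-C}$. Thus $s\le r/\eta_0^2$, and the polynomial bound follows by induction. $\Box$

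We can now state the partition theorem. Part (b) is a version of (4) for the pieces. It holds for all polynomials, including those not used to build the partition.

**Theorem 1.** *For $d,r\ge1$ and $\omega\in(0,1)$ there is a number $J_0=J_0(d,r,\omega)$ with the following property. Given $q_1,\dots,q_r\in\mathcal P_d$ with $\|q_i\|\le1$, one can compute a probe with at most $J_0$ outcomes such that:*

*(a) $\|q_i-\mathbb E[q_i\mid Z]\|_2\le\omega$ for all $i$;*

*(b) for all $p_1,\dots,p_r\in\mathcal P_d$ with $\|p_i\|_2\le1$,*
$$
\sum_{j:\ \max_i\mathbb E_jp_i>\omega}\pi_j\ \le\ \gamma^{-1}\,\mathbb P\big(\max_ip_i>0\big)+\omega .
$$

*If $\Xi$ is strongly log-concave, one can take $\log J_0\le(2r/\omega)^C$.*

*Proof.* Apply Lemma 4 with accuracy $(\omega/C)^3$, so that (a) follows from Lemma 2(a). Use $F(k)=Ce^kr^2/\omega^4$ in general, and the constant function $F=Cr^2/\omega^4$ in the strongly log-concave case. Put $\lambda=1/F(k)\le1$.

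*Log-concavity.* Replace each $\Phi_l$ by its modification $\widetilde\Phi_l$, whose gradient is $\lambda_l$-Lipschitz, with $\sum_l\lambda_l\le\lambda$. The new weights $\widetilde w_j$ sum to one. They all agree with the $w_j$ outside an event of probability at most $\lambda$.

A convex $1$-Lipschitz function on $\mathbb R$ is a supremum of affine functions with slopes $a\in[-1,1]$. For each such slope, $a\widetilde\Phi_l+\lambda_l|\xi|^2/2$ is convex. Consequently,
$$
-\log\widetilde w_j(\xi)+\lambda|\xi|^2/2\quad\text{is convex.} \tag{9}
$$

In the strongly log-concave case, let $Y$ be a constant. Otherwise let $Y=\sqrt\lambda\,\Xi+G$, with $G$ an independent standard Gaussian vector, as in stochastic localization [12]. In both cases, (9) shows that the conditional law of $\Xi$ given $Y$, reweighted by $\widetilde w_j$, is log-concave.

*Removing $Y$.* For every square-integrable $g$ we have
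$$
\operatorname{Var}\mathbb E[g(\Xi)\mid Y]\le C_P\lambda\|g\|_2^2. \tag{10}
$$
This is a known bound on maximal correlation, and we recall its proof. For a function $h$ of $Y$, set $\bar h(\xi)=\mathbb Eh(\sqrt\lambda\xi+G)$. Then $\nabla\bar h(\xi)=\sqrt\lambda\,\mathbb E[h(\sqrt\lambda\xi+G)G]$, so $|\nabla\bar h(\xi)|^2\le\lambda\operatorname{Var}(h(Y)\mid\Xi=\xi)$. By (2), $\operatorname{Var}\bar h\le C_P\lambda\operatorname{Var}h$. For $h=\mathbb E[g\mid Y]$ we have $\operatorname{Var}h=\operatorname{Cov}(g,\bar h)$, and Cauchy–Schwarz gives (10).

Define
$$
\Delta(g)=\sum_j\big|\mathbb E[\widetilde w_jg\mid Y]-\mathbb E[w_jg]\big| .
$$
Since $\sum_j\|\widetilde w_jg\|_2\le\sqrt J\|g\|_2$, we obtain
$$
\mathbb E\Delta(g)\le\big(\sqrt{JC_P\lambda}+2\sqrt\lambda\big)\|g\|_2 ,
$$
where the first term is absent when $Y$ is constant. As $J\le e^k$, our choice of $F$ gives $\mathbb E\Delta(g)\le\omega^2\|g\|_2/(2r)$ in both cases.

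*Proof of (b).* Let $A=\{\max_ip_i>0\}$, let $\mathcal B$ be the index set in (b), and put
$$
\mathcal B(Y)=\{j:\ \max_i\mathbb E[\widetilde w_jp_i\mid Y]>0\}.
$$
For $j\in\mathcal B(Y)$, inequality (4) gives $\mathbb E[\widetilde w_j1_A\mid Y]\ge\gamma\,\mathbb E[\widetilde w_j\mid Y]$. Summing over these $j$,
$$
\sum_{j\in\mathcal B(Y)}\pi_j\le\gamma^{-1}\mathbb P(A\mid Y)+\Delta(1).
$$
For $j\in\mathcal B\setminus\mathcal B(Y)$, some $i$ satisfies $\mathbb E[w_jp_i]>\omega\pi_j$ and $\mathbb E[\widetilde w_jp_i\mid Y]\le0$. Hence
$$
\sum_{j\in\mathcal B\setminus\mathcal B(Y)}\pi_j\le\omega^{-1}\sum_i\Delta(p_i).
$$
Add the two bounds and take expectations. The error terms total at most $\omega^2/(2r)+\omega/2\le\omega$. $\Box$

## 4 Computational Implementation

The scheme searches a tree whose nodes are trial polynomials $q=(q_1,\dots,q_r)\in\mathcal P_d^r$. We give this space the norm $\|q\|^2=\sum_i\|q_i\|^2$ and use it to identify linear functionals with vectors. Each edge of the tree is a perceptron update.

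Let $h$ be the convex function with $h(0)=0$ and $h'(z)=\min\{[z]_+,1\}$. Set
$$
\theta=\frac\varepsilon8,\qquad R=2\sqrt r,\qquad \omega=\frac{\theta\alpha}{16r},\qquad \vartheta=\log\frac{4J_0(d,r,\omega)}\alpha,
$$
$$
\nu=\frac{\theta\alpha}{C\sqrt r\,\vartheta^d},\qquad T=\Big\lceil\frac{R^2}{\nu^2}\Big\rceil,
$$
with $C$ sufficiently large.

**Algorithm 1** (input: a target cost $v\ge\min_{\mathcal X}\varphi$)

1. **Initialize.** Draw a pilot sample of size $N$, which defines $\|\cdot\|$. Place the node $q=0$ at depth $t=0$.

2. **Solve convex programs.** Draw $N$ new scenarios, with mean $\widehat{\mathbb E}_t$. For every node $q$ at depth $t$ with $\|q\|\le2R$, compute a solution $\hat x$ of
$$
H=\min_{x\in\mathcal X,\ \varphi(x)\le v}\ \widehat{\mathbb E}_t\sum_ih\Big(\frac{f_i(x,\cdot)-q_i}\theta\Big). \tag{11}
$$
If $f(\hat x,\xi)>\varepsilon/2$ in at most a fraction $3\alpha/4$ of the scenarios, return $\hat x$.

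3. **Branch.** For each of these nodes, apply Theorem 1 to $q/(2R)$ to obtain weights $w_j$. With $u_i=h'((f_i(\hat x,\cdot)-q_i)/\theta)$, form the functionals
$$
\mathcal L_0(g)=\widehat{\mathbb E}_t\sum_iu_ig_i,\qquad \mathcal L_{ij}(g)=-\widehat{\mathbb E}_t[w_jg_i].
$$
For each nonzero functional $\mathcal L$ in this list, create the child $q+\nu\mathcal L/\|\mathcal L\|$.

4. **Update.** If $t<T$, increase $t$ and go to Step 2. Otherwise stop without a solution.

We count operations in exact real arithmetic and take the convex programs and singular value decompositions to be solved exactly.

The following is the main result. It does not require $f$ itself to be a polynomial.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $d,r\ge1$ and $\alpha,\varepsilon,\beta\in(0,\frac12)$. There is a number $M=M(d,r,\alpha,\varepsilon)$ such that, with $N=\lceil M(D^2+n\Gamma)/\beta\rceil$, the following statements hold with probability at least $1-\beta$.*

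*(a) Any point $\hat x$ returned by Algorithm 1 lies in $\mathcal X$ and satisfies*
$$
\varphi(\hat x)\le v,\qquad \mathbb P\big(f(\hat x,\Xi)>\varepsilon\big)\le\alpha .
$$

*(b) A point is returned if there are $x^*\in\mathcal X$ with $\varphi(x^*)\le v$ and $p_1,\dots,p_r\in\mathcal P_d$ such that*
$$
\|p_i\|_S\le1,\qquad \mathbb P\big(\max_ip_i>0\big)\le\frac{\alpha}{C_0^d},\qquad \Big\|\sum_i[f_i(x^*,\cdot)-p_i]_+\Big\|_2\le\frac{\alpha\varepsilon}{512}. \tag{12}
$$

*The algorithm solves at most $M$ programs (11) and performs $M\cdot\operatorname{poly}(N)$ other operations. If $\Xi$ is strongly log-concave, one can take $M\le\exp\big((r/(\alpha\varepsilon))^{C}\big)$.*

*Proof.* The tree has at most $(1+rJ_0)^{T+2}$ nodes. At each node, the number of splitting steps in Lemma 4 is independent of the dimensions. This gives the bounds on the effort. In the strongly log-concave case, $\log J_0$ and $T$ are polynomial in $r/(\alpha\varepsilon)$, and the sample sizes needed below are polynomial in $J_0$, $T$ and $r/(\alpha\varepsilon)$.

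*Part (a).* We use a standard net argument [20]. Let $L_1=32\,\mathbb EL/\alpha$, so that $\mathbb P(L>L_1)\le\alpha/32$. Take an $\varepsilon/(4L_1)$-net of $\mathcal X$ whose cardinality has logarithm $O(n\Gamma+n\log(1/(\alpha\varepsilon)))$. For each net point $x'$, consider the event $\{f(x',\cdot)>3\varepsilon/4\}$. Consider also the event $\{L>L_1\}$.

For large $M$, Hoeffding's inequality shows that, with probability at least $1-\beta/2$, the frequencies of all these events at all depths are within $\alpha/16$ of their probabilities. Comparing any $x$ with its nearest net point then gives
$$
\mathbb P(f(x,\Xi)>\varepsilon)\le\widehat{\mathbb E}_t1_{\{f(x,\cdot)>\varepsilon/2\}}+\alpha/4 .
$$
Together with the test in Step 2, this proves (a).

*Part (b).* Assume that the pilot sample satisfies (7). Then $p=(p_1,\dots,p_r)$ has $\|p\|\le R$. We follow one path from the root along which $\|p-q\|$ decreases. Its nodes satisfy $\|p-q\|\le R$ and $\|q\|\le2R$, so none is discarded.

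The node $q$ of this path at depth $t$, and its weights $w_j$, are determined before the sample at depth $t$ is drawn. We require four properties of that sample:

1. $\widehat{\mathbb E}_tg^2\le2\mathbb Eg^2$ for all $g\in\mathcal P_d$.
2. $\widehat{\mathbb E}_t\sum_i[f_i(x^*,\cdot)-p_i]_+\le\theta\alpha/32$.
3. The frequency of $\{\max_iq_i>3\theta\}$ is within $\alpha/8$ of its probability.
4. $|\widehat{\mathbb E}_t[w_jg]-\mathbb E[w_jg]|\le\frac{\theta\alpha}{8RJ_0}\|g\|$ for all $j$ and all $g\in\mathcal P_d$.

For property 1, (3) shows that the empirical Gram matrix of an orthonormal basis has expected squared distance at most $CD^2/N$ from the identity. Property 2 follows from (12) and Chebyshev's inequality. Property 3 also follows from Chebyshev's inequality, and property 4 follows from (6). For large $M$, these properties hold along the whole path, together with (7), with probability at least $1-\beta/2$.

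Suppose no point is returned at $q$. We claim that one of the nonzero functionals in Step 3 satisfies
$$
\mathcal L(p-q)\ge\nu\|\mathcal L\| . \tag{13}
$$

*Case 1: $H\ge\alpha/16$.* Move from $\hat x$ toward the feasible point $x^*$ in (11). Since $f_i$ is convex in $x$ and $h$ is nondecreasing and differentiable, optimality of $\hat x$ gives
$$
\widehat{\mathbb E}_t\sum_iu_i\big(f_i(x^*,\cdot)-f_i(\hat x,\cdot)\big)\ge0 .
$$
Since $zh'(z)\ge h(z)$, we also have $\widehat{\mathbb E}_t\sum_iu_i(f_i(\hat x,\cdot)-q_i)\ge\theta H$. Using $0\le u_i\le1$ and property 2, we obtain
$$
\mathcal L_0(p-q)\ge\theta H-\theta\alpha/32\ge\theta\alpha/32 .
$$
Property 1 gives $\|\mathcal L_0\|\le C\sqrt r$, and (13) follows.

*Case 2: $H<\alpha/16$.* Since $h(1)=\frac12$, the scenarios in which some $f_i(\hat x,\cdot)-q_i$ exceeds $\theta$ have frequency less than $\alpha/8$. The test in Step 2 failed and $\varepsilon/2=4\theta$, so $\{\max_iq_i>3\theta\}$ has frequency greater than $5\alpha/8$. By property 3, its probability exceeds $\alpha/2$.

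Theorem 1(a) and Chebyshev's inequality give
$$
\sum_{j:\ \max_i\mathbb E_jq_i>2\theta}\pi_j\ \ge\ \frac\alpha2-\frac{r(2R\omega)^2}{\theta^2}\ \ge\ \frac\alpha2-\frac\alpha{16}.
$$
Theorem 1(b) and (12) give
$$
\sum_{j:\ \max_i\mathbb E_jp_i>\theta}\pi_j\ \le\ \frac\alpha8+\frac\alpha{16}.
$$
The indices that occur in the first sum but not in the second therefore have total mass at least $\alpha/4$. Hence there are $i$ and $j$ with
$$
\pi_j\ge\frac{\alpha}{4J_0},\qquad \mathbb E_j(q_i-p_i)\ge\theta .
$$
By property 4, $\mathcal L_{ij}(p-q)\ge\theta\pi_j/2$. Since $\pi_j\ge e^{-\vartheta}$, Hölder's inequality and (3) give
$$
|\mathbb E[w_jg]|\le\pi_j^{1-1/\vartheta}\|g\|_\vartheta\le C\pi_j\vartheta^d\|g\| .
$$
With property 4, this yields $\|\mathcal L_{ij}\|\le C\pi_j\vartheta^d$. Thus (13) holds in this case too.

We continue the path at the child given by (13). This decreases $\|p-q\|^2$ by at least $2\nu^2-\nu^2=\nu^2$. The initial value is at most $R^2$, so this cannot happen $T+1$ times. A point is therefore returned. $\Box$

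Bisection on $v$ turns Theorem 2 into an optimization method. The number of runs is logarithmic in the required cost accuracy.

### 4.1 Relationship with CC-P

**Corollary 1.** *In the setting of Theorem 2, suppose that $f_i(x,\cdot)\in\mathcal P_d$ and $\|f_i(x,\cdot)\|_S\le1$ for all $i$ and all $x\in\mathcal X$. Each of the following holds with probability at least $1-\beta$.*

*(a) If $v\ge\varphi^*(\alpha/C_0^d)$, the scheme returns $\hat x\in\mathcal X$ with $\varphi(\hat x)\le v$ and $\mathbb P(f(\hat x,\Xi)>\varepsilon)\le\alpha$.*

*(b) Suppose also that $\mathbb P(0<f(x,\Xi)\le\varepsilon)\le\alpha/2$ for all $x\in\mathcal X$. If $v\ge\varphi^*(\alpha/(2C_0^d))$, the scheme run at level $\alpha/2$ returns $\hat x\in\mathcal X(\alpha)$ with $\varphi(\hat x)\le v$.*

*Proof.* The risk is lower semicontinuous in $x$, so the optimum at the reduced level is attained at some $x^*$. Take $p_i=f_i(x^*,\cdot)$ in (12). $\Box$

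Any uniform bound on the Sobolev norms can be normalized to one by rescaling $f$ and $\varepsilon$. If the distribution function of $f(x,\Xi)$ is Lipschitz near zero, uniformly in $x$, then the hypothesis in (b) holds with $\varepsilon$ proportional to $\alpha$. This is a uniform version of the continuity assumption in [6].

### 4.2 Relationship with SigVaR-P

SigVaR-P needs neither a tolerance nor a continuity assumption, because it is itself a chance-constrained problem with one more log-concave variable.

**Corollary 2.** *Let Assumptions 1 and 2 hold, with $f_i(x,\cdot)\in\mathcal P_d$ and $\|f_i(x,\cdot)\|_S\le1$ for all $i$ and $x$. Let $\mu,\tau>0$, $\alpha,\beta\in(0,\frac12)$ and $v\ge\varphi^{\mu,\tau}(\alpha/(2C_0^d))$. With probability at least $1-\beta$, the scheme finds a point of cost at most $v$ that is feasible for SigVaR-P at level $\alpha$. The number $M$ depends only on $d,r,\alpha,\mu,\tau$.*

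*Proof.* Put $a=\mu/(2+2\mu)<\frac12$. Let $W$ be independent of $\Xi$, with distribution function $[\sigma(w)-a]_+/(1-a)$. This is a logistic law conditioned on a half-line of probability at least $\frac12$. Its density is log-concave and at most $\frac12$, and $\mathbb EW^2\le2\pi^2/3<7$.

Since $\psi^{\mu,\tau}(z)=[\sigma(\tau z+\log\mu)/a-1]_+$, we have
$$
\mathbb E\,\psi^{\mu,\tau}(f(x,\Xi))=(1+2/\mu)\,\mathbb P\big(\tau f(x,\Xi)+\log\mu-W>0\big).
$$
Thus SigVaR-P is an instance of CC-P at level $\alpha'=\alpha\mu/(\mu+2)$. Its data $(\Xi,W/3)$ satisfy Assumption 1. Its rows can be taken as
$$
(\tau f_i+\log\mu-W)/B,\qquad B=\tau+|\log\mu|+4,
$$
and these have Sobolev norm at most one. By the density bound for $W$, Corollary 1(b) applies with $\varepsilon=\alpha'/B$. $\Box$

### 4.3 Non-Polynomial Constraints

Because the base $C_0$ does not depend on $\alpha$, we can let the degree grow as $\alpha$ decreases.

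**Corollary 3.** *In the setting of Theorem 2, let $\Xi$ be standard Gaussian. Suppose each $f_i(x,\cdot)$ is smooth and that, for some $B\ge1$,*
$$
\mathbb E|\nabla_\xi^kf_i(x,\Xi)|^2\le B^{2k}\qquad\text{for all }k\ge0\text{ and }x\in\mathcal X .
$$
*Put $b=3+\log(r/(\alpha\varepsilon))$. There is $d=O_B(b/\log b)$ such that, for $v\ge\varphi^*(\alpha/(2C_0^d))$, the scheme finds $\hat x\in\mathcal X$ with $\varphi(\hat x)\le v$ and $\mathbb P(f(\hat x,\Xi)>\varepsilon)\le\alpha$, with probability at least $1-\beta$. The number $M$ depends only on $B,r,\alpha,\varepsilon$.*

*Proof.* Let $x^*$ be optimal at the reduced level, and let $g_i$ be the Hermite truncation of $f_i(x^*,\cdot)$ at degree $d$. Then
$$
\|f_i(x^*,\cdot)-g_i\|_2^2\le\rho^2:=\frac{B^{2d+2}}{(d+1)!},\qquad \|g_i\|_S\le\sqrt{d+1}\,B^d .
$$
Choose $d=O_B(b/\log b)$ so that $\rho\le\alpha\varepsilon/(1024\,rC_0^d)$, and put $S=2\sqrt{d+1}\,B^d$.

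Apply Theorem 2 to the rows $(f_i-\varepsilon/2)/S$, with tolerance $\varepsilon/(2S)$ and $p_i=(g_i-\varepsilon/2)/S$. The first and third conditions in (12) follow from the bounds above. The second holds because
$$
\mathbb P\big(\max_ip_i>0\big)\le\frac{\alpha}{2C_0^d}+\frac{4r\rho^2}{\varepsilon^2}\le\frac{\alpha}{C_0^d}.\qquad\Box
$$

For fixed $B$ and $r$, and $\varepsilon$ a fixed power of $\alpha$, the factor lost is $\alpha^{-o(1)}$ as $\alpha\to0$. After scaling, the hypothesis covers sums of lognormal terms $e^{\langle a,\xi\rangle}$ and sinusoids $\sin(\langle a,\xi\rangle+c)$ with bounded $|a|$ and a bounded sum of absolute coefficients.

## 5 Analytical Studies

We use three families of instances to show which features of Theorem 2 are unavoidable. In each family, $\mathcal X$ is a polytope and the rows are affine in $x$.

### 5.1 Convex Approximations

**Proposition 1.** *For every $K$ there are a level $\alpha$ and an instance with one row of degree six in standard Gaussian data such that no convex set $\mathcal C$ satisfies $\mathcal X(\alpha/K)\subseteq\mathcal C\subseteq\mathcal X(\alpha)$.*

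*Proof.* Take $m\ge2K$, and let $\mathcal X$ be the unit simplex in $\mathbb R^m$. For $\rho>0$, define
$$
W(\xi)=\sum_l\xi_l^2(1-\xi_l)^2+\Big(\sum_l\xi_l-1\Big)^2,\qquad f(x,\xi)=\big(\rho^2-W(\xi)\big)\sum_lx_l\xi_l^2-\rho^3 .
$$
The function $W$ is coercive and vanishes exactly at the coordinate vectors $e_1,\dots,e_m$. Its Hessian is positive definite at these points. As $\rho\to0$, the set $\{W<\rho^2\}$ therefore consists of $m$ neighborhoods of diameter $O(\rho)$. They have a common probability $a_\rho\sim c\rho^m$, with $c>0$.

If $f(e_l,\xi)>0$, then $W(\xi)<\rho^2$ and $\xi_l^2>\rho$. For small $\rho$, this forces $\xi$ into the neighborhood of $e_l$. Each vertex of $\mathcal X$ thus has risk at most $a_\rho$.

At the barycenter, $f$ is positive on $\{W<\rho^2-2m\rho^3\}$, since $|\xi|^2\ge\frac12$ there. This set has probability $(1-o(1))\,ma_\rho$. For $\alpha=ma_\rho/2$ and small $\rho$, all vertices lie in $\mathcal X(\alpha/K)$, but the barycenter does not lie in $\mathcal X(\alpha)$. $\Box$

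### 5.2 Dependence on the Degree

**Theorem 3.** *Fix $d\ge4$ and a rational $\alpha\in(0,\frac16]$. Put $s=\lfloor(d-2)/2\rfloor$ and $K=\frac17(\pi/2)^{s/2}$. There is a fixed $\varepsilon>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves the guarantee of Corollary 1(a), with $K$ in place of $C_0^d$ and with probability at least $\frac23$. This holds even for one row and standard Gaussian data.*

*Proof.* We adapt the hardness of maximizing a Euclidean norm over a polytope [4], using the collision value of a projection game [11].

*Label cover.* An instance is a biregular bipartite graph with right vertex set $V$. Each edge carries a map from left labels to right labels. The value, $\mathrm{val}$, is the largest fraction of edges that a labeling can satisfy. For every fixed $\eta>0$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\eta$ [1, 23]. We take $\eta=3^{-s}/144$.

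Assign a probability distribution over labels to each left vertex. For $a\in V$, let $y_{a,b}$ be the probability that the label of a random neighbor of $a$ maps to $b$. The resulting vectors $y\in\mathbb R^{\mathcal I}$, where $\mathcal I$ is the set of pairs $(a,b)$, form a polytope $\mathcal Y$. Rounding the left labels at random shows that
$$
|y|^2\le\sum_a\max_by_{a,b}\le|V|\,\mathrm{val}.
$$
If $\mathrm{val}=1$, then $\mathcal Y$ contains a zero-one vector $y^*$ with exactly one unit entry for each $a$.

*The decision set.* Let $\mathcal T_k$ be the set of tensors $T$ of order $k$ whose fibers satisfy $T(\cdot,\mathbf i)\in c_{\mathbf i}\mathcal Y$ for all $\mathbf i\in\mathcal I^{k-1}$. Here the variables $c_{\mathbf i}$ are nonnegative and, for each tuple of vertices, sum to one over the labels. For fixed $k$, the set $\mathcal T_k$ has a linear extended formulation of polynomial size. Its elements satisfy $|T|^2\le|V|^k\,\mathrm{val}$. If $\mathrm{val}=1$, it contains $(y^*)^{\otimes k}$.

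The decision $x$ consists of tensors $T_S\in\mathcal T_{2|S|}$, one for each nonempty $S\subseteq\{1,\dots,s\}$, together with the variables of the extended formulations. The cost is zero.

*The constraint.* The data are independent standard Gaussians $z\in\mathbb R$ and $G_1,\dots,G_s\in\mathbb R^{\mathcal I}$. Define
$$
Q=1+\sum_S|V|^{-|S|}\Big\langle T_S,\bigotimes_{l\in S}(G_lG_l^\top-I)\Big\rangle,\qquad f=Q\cdot\Big(1-\frac{z^2}{36\alpha^2}\Big)-\frac12 .
$$
The function $f$ is affine in $x$ and has degree at most $2s+2\le d$. The terms of $Q$ are orthogonal, and the covariance of $G_lG_l^\top$ has operator norm two. Hence $\mathbb E(Q-1)^2\le3^s\,\mathrm{val}$. In particular, $\|f\|_S$ is bounded by an integer $B$ that depends only on $d$ and $\alpha$.

*If $\mathrm{val}=1$,* take $T_S=(y^*)^{\otimes2|S|}$. Then $Q$ is the product of the squares of $s$ independent standard Gaussians, so $\mathbb E\sqrt Q=(2/\pi)^{s/2}$. Therefore
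$$
\mathbb P(f>0)\le\mathbb P(|z|<6\alpha)\,\mathbb P(Q>\tfrac12)\le4.8\,\alpha\cdot\sqrt2\,(2/\pi)^{s/2}\le\alpha/K .
$$

*If $\mathrm{val}\le\eta$,* every $x$ has $\mathbb P(Q\ge\frac56)\ge\frac34$, by Chebyshev's inequality. When $Q\ge\frac56$ and $|z|\le3\alpha$, we have $f\ge\frac18$. Since $\mathbb P(|z|\le3\alpha)\ge2\alpha$, every $x$ satisfies $\mathbb P(f\ge\frac18)\ge3\alpha/2$.

Now apply the supposed algorithm to $f/B$, with $\varepsilon=1/(16B)$. Estimating $\mathbb P(f/B>\varepsilon)$ at its output by sampling distinguishes the two cases. $\Box$

### 5.3 Dependence on the Other Parameters

**Proposition 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the guarantee of Corollary 1(a) cannot be achieved with any constant factor $K\ge1$ in time that is also polynomial in $r/(\alpha\varepsilon)$. This holds even for $d=1$.*

*Proof.* Take a set cover instance with $r$ sets, and let $\mathcal X\subseteq[0,1]^r$ be the polytope of fractional covers. Let $\Xi$ be uniform on $[0,1]^r$, and set
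$$
\rho=\frac1{4Kr},\qquad f_i(x,\xi)=\tfrac12x_i(\xi_i-1+\rho),\qquad \varepsilon=\frac{\rho}{4r}.
$$
An integral cover of size $k$ has risk at most $k\rho$. Conversely, for any $x\in\mathcal X$, the indices with $x_i\ge1/r$ form a cover. If this cover has size $k'$, then
$$
\mathbb P(f>\varepsilon)\ge1-(1-\rho/2)^{k'}\ge k'\rho/4 .
$$
Trying $\alpha=Kk\rho$ for $k=1,\dots,r$ would therefore approximate set cover within the constant factor $4K$, which is NP-hard [11]. $\Box$

## 6 Concluding Remarks

We have studied chance constraints that are convex in the decision and are normalized polynomials of degree $d$ in log-concave data. When the risk level, the tolerance and the number of rows are fixed, the conservatism can be reduced to a factor $C_0^d$ with effort polynomial in the dimensions. Convex conservative approximations cannot do this. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor must be exponential in $d$.

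The main limitation is the number $M$. It is singly exponential for strongly log-concave data, but for general log-concave data our bound comes from an iterated regularity argument and is far larger. It remains open whether a singly exponential bound holds in general, and what the best base in $C_0^d$ is. The results also do not cover nonconvex dependence on the decision, which the model of [6] allows.
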